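\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\BR}{\mathbb R}
\DeclareMathOperator{\col}{col}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Cooperative Control of Linear Multi-Robot Systems through Distributed Convex Optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong, Li, Zhao, Ding and Huang steer heterogeneous discrete-time linear robots to a common optimal output by coupling a distributed primal-dual algorithm with local regulators. This paper gives a short, self-contained proof of their two convergence theorems. The graph is undirected and connected, the local costs are convex with $L$-Lipschitz gradients, their sum has a minimiser, and each robot is controllable and satisfies the regulation rank condition. The whole original range of step sizes is covered: $0<\beta\le 1/(2\lambda_{\max}(\mathcal L))$ and $\beta<3/(2L)$, where $\mathcal L$ is the graph Laplacian. After one change of coordinates, the Euclidean distance to every equilibrium is nonincreasing, and this is checked by expanding squares, as for gradient descent.
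\end{abstract}

\noindent\textbf{Keywords:} Cooperative Control, Distributed Optimisation, Primal-Dual Algorithms, Lyapunov Functions, Output Regulation

\section{Introduction}

Robots with private objectives often have to agree on the point that is best for the team while communicating only with their neighbours. Dong \textit{et al.}~\cite{dong} treat this task in two layers. A primal-dual algorithm updates a vector $Y$ of references and a vector $\Lambda$ of multipliers, and a regulator makes each robot follow its reference. Their Theorem~1 states that the first layer converges to an optimal pair. Their Theorem~2 deduces that the outputs of the robots converge to the optimum.

The difficulty lies in the first theorem. The earlier proofs known to us that cover its whole range of step sizes rewrite the algorithm as an implicit recursion and estimate its increments in a weighted norm. In this paper, we observe that the multiplier drops out of the update if $Y$ is replaced by $Y+M\Lambda$, where $M$ is the Laplacian scaled by the step size. In the coordinates $(Y+M\Lambda,\Lambda)$, the squared Euclidean distance to an equilibrium is a Lyapunov function, and its change in one step is an explicit expression in the current errors.

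The contributions concern the proofs, since the convergence statements are known.
\begin{enumerate}
\item For a connected undirected graph and convex costs with $L$-Lipschitz gradients whose sum has a minimiser, we prove by one direct computation that the references and multipliers converge when $0<\beta\le 1/(2\lambda_{\max}(\mathcal L))$ and $\beta<3/(2L)$ (Theorem~\ref{thm:1}). If each cost is strongly convex, the same inequality gives a linear rate (Remark~\ref{rem:rate}).
\item Under the same hypotheses and the controllability and rank conditions of~\cite{dong}, we obtain the result for heterogeneous linear robots (Theorem~\ref{thm:2}) without the input-to-output stability lemma used there.
\end{enumerate}

Section~\ref{sec:related} reviews the earlier proofs. Section~\ref{sec:pre} fixes the notation and the problem. Section~\ref{sec:alg} recalls the algorithms and proves both theorems, and Section~\ref{sec:con} concludes.

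\section{Related Work}\label{sec:related}

The reference generator is an Arrow--Hurwicz type iteration that goes back to Wang and Elia~\cite{wang}; see Bin \textit{et al.}~\cite{bin} for its stability and robustness. Lei \textit{et al.}~\cite[Theorem~4.1]{lei} proved its convergence for the step sizes considered here. They also allowed local constraint sets and locally Lipschitz gradients, which the theorems of~\cite{dong} and of this paper do not. The proof in~\cite{dong} follows the same Lyapunov computation, up to the convergence of the Lyapunov values.

Shi \textit{et al.}~\cite{shi} had used a computation of this kind for EXTRA. Eliminating the multiplier from the generator gives the EXTRA recursion with mixing matrices $I-M$ and $I-M+M^2$. The proof of their Lemma~3.2 and Theorem~3.3 is the shortest earlier argument we know that reaches the whole step size range for convex costs. Li and Yan~\cite{liyan} refined it to obtain linear convergence of EXTRA, with still larger steps, when the sum of the costs is strongly convex.

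The closest work in method is that of Alghunaim \textit{et al.}~\cite{ays} and Alghunaim and Sayed~\cite{as}. They gave concise proofs of linear convergence by squaring the primal and dual error recursions and adding them, so that the coupling terms cancel. We use this idea: identity~\eqref{eq:identity} below is a rearranged form of the identity behind \cite[(12)--(14)]{as} and \cite[(35)]{ays}. Their theorems need a strong convexity assumption and a primal step below $1/L$. What we add is the choice of coordinates, which makes the cancellation immediate, and the estimate~\eqref{eq:split}, which reaches $3/(2L)$ without strong convexity.

For discrete-time linear agents with identical dynamics, Tang \textit{et al.}~\cite{tang} combined a primal-dual generator with regulators before~\cite{dong}. Our treatment of that layer is the standard fact that a stable linear system with a vanishing input has a vanishing state. The cluster point argument that ends the proof of Theorem~\ref{thm:1} is also classical~\cite{opial}, and is used in~\cite{lei}. Table~\ref{tab:scope} places the present proof among the others.

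\begin{table}[ht]
\centering\small
\caption{Scope of the proofs for the generator and related iterations.}\label{tab:scope}
\medskip
\begin{tabular}{|l|l|l|}
\hline
 & Estimating increments & Expanding squares\\ \hline
With strong convexity & \cite{liyan} & \cite{ays,as} (primal step below $1/L$)\\ \hline
Convexity only & \cite{shi,lei} & \textbf{this paper}\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

\textit{Notations:} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\col(\cdot)$ for a stacked vector, $1_N$ for the all-ones vector, and $\otimes$ for the Kronecker product. A matrix is Schur stable if its spectral radius is less than one.

\subsection{Graph Theory}

The $N\ge2$ robots are the nodes of a graph with positive edge weights and Laplacian $\mathcal L=[l_{ij}]$.

\begin{assumption}\label{asm:graph}
The graph is connected and undirected.
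\end{assumption}

Then $\mathcal L\otimes I_q$ is symmetric and positive semi-definite, with kernel $\{1_N\otimes y: y\in\BR^q\}$. Its range is the orthogonal complement of this kernel, namely the vectors whose $N$ blocks sum to zero.

\subsection{Optimal Coordination}

Robot $i$ holds a cost $f_i:\BR^q\to\BR$.

\begin{assumption}\label{asm:cost}
Each $f_i$ is convex and differentiable, each $\nabla f_i$ is Lipschitz with constant $L>0$, and $\sum_{i=1}^N f_i$ has a minimiser.
\end{assumption}

The tracking costs $f_i(y)=\|y-r_i\|^2$ of~\cite{dong} satisfy this with $L=2$. The constant $L$ refers to the gradients, as it does in the proof given there.

For $Y=\col(y_1,\dots,y_N)$, put $F(Y)=\sum_i f_i(y_i)$. This function is convex with an $L$-Lipschitz gradient. Like the earlier proofs, ours uses the textbook inequality \cite[Theorem~2.1.5]{nesterov}
\begin{equation}\label{eq:coco}
\|\nabla F(Y)-\nabla F(Z)\|^2\le L\,\langle Y-Z,\nabla F(Y)-\nabla F(Z)\rangle\qquad\text{for all }Y,Z.
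\end{equation}
For completeness, $h(Y)=F(Y)-F(Z)-\langle\nabla F(Z),Y-Z\rangle$ is nonnegative with an $L$-Lipschitz gradient, so $0\le h(Y-\nabla h(Y)/L)\le h(Y)-\|\nabla h(Y)\|^2/(2L)$. Adding the same bound with $Y$ and $Z$ exchanged gives~\eqref{eq:coco}.

\subsection{Problem Formulation}

Robot $i$ has state $x_i\in\BR^n$, input $u_i\in\BR^p$ and output $y_i\in\BR^q$, with
\begin{equation}\label{eq:robot}
x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad y_i(k)=C_ix_i(k).
\end{equation}
A controller \emph{solves the optimal coordination problem} if, from every initial condition, all outputs $y_i(k)$ converge to one and the same minimiser of $\sum_i f_i$.

\section{Algorithms and Convergence Analysis}\label{sec:alg}

\subsection{Reference Generator for Single Integrator Systems}

Fix a step size $\beta>0$ and put $M=\beta(\mathcal L\otimes I_q)$. For single integrators, the algorithm of~\cite{dong} is
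\begin{equation}\label{eq:alg}
\begin{aligned}
Y(k+1)&=Y(k)-MY(k)-M\Lambda(k)-\beta\nabla F(Y(k)),\\
\Lambda(k+1)&=\Lambda(k)+MY(k),
\end{aligned}
\end{equation}
where $\Lambda=\col(\lambda_1,\dots,\lambda_N)$ collects the local multipliers.

\subsection{Controller for Linear Multi-Robot Systems}

For the dynamics~\eqref{eq:robot}, the controller of~\cite{dong} runs~\eqref{eq:alg} on internal variables $\xi_i$ and tracks them:
\begin{equation}\label{eq:ctrl}
\begin{aligned}
u_i(k)&=-K_ix_i(k)+(G_i+K_i\Psi_i)\xi_i(k),\\
\xi_i(k+1)&=\xi_i(k)-\beta\Big[\sum_{j=1}^N l_{ij}\big(\xi_j(k)+\lambda_j(k)\big)+\nabla f_i(\xi_i(k))\Big],\\
\lambda_i(k+1)&=\lambda_i(k)+\beta\sum_{j=1}^N l_{ij}\xi_j(k).
\end{aligned}
\end{equation}
The gains are required to satisfy
\begin{equation}\label{eq:gains}
A_i-B_iK_i\ \text{is Schur stable},\qquad (A_i-I)\Psi_i+B_iG_i=0,\qquad C_i\Psi_i=I.
\end{equation}

\begin{assumption}\label{asm:rank}
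For every $i$, $(A_i,B_i)$ is controllable and $\begin{bmatrix}A_i-I&B_i\\ C_i&0\end{bmatrix}$ has rank $n+q$.
\end{assumption}

This assumption serves only to provide the gains. Pole placement gives $K_i$, and full row rank makes the linear equations for $\Psi_i$ and $G_i$ solvable.

\subsection{Convergence Analysis}

We identify the equilibria in step~\ref{parta}, prove convergence of the generator in step~\ref{partb}, and pass to the robots in step~\ref{partc}.

\subsubsection{}\label{parta}

A pair $(Y^*,\Lambda^*)$ is an equilibrium of~\eqref{eq:alg} exactly when
\begin{equation}\label{eq:equil}
MY^*=0,\qquad M\Lambda^*+\beta\nabla F(Y^*)=0.
\end{equation}
These are the saddle point conditions for the Lagrangian $F(Y)+\langle\Lambda,(\mathcal L\otimes I_q)Y\rangle$. The first says that $Y^*=1_N\otimes y^*$. The second can then be solved for $\Lambda^*$ if and only if $\sum_i\nabla f_i(y^*)=0$, that is, if and only if $y^*$ minimises $\sum_i f_i$. Thus, under Assumptions~\ref{asm:graph} and~\ref{asm:cost}, equilibria exist and all of them are optimal.

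\subsubsection{}\label{partb}

The next statement contains \cite[Theorem~1]{dong}.

\begin{theorem}\label{thm:1}
Suppose that Assumptions~\ref{asm:graph} and~\ref{asm:cost} hold and that
\begin{equation}\label{eq:step}
0<\beta\le\frac{1}{2\lambda_{\max}(\mathcal L)},\qquad \beta<\frac{3}{2L}.
\end{equation}
Then every trajectory of~\eqref{eq:alg} converges to an equilibrium $(1_N\otimes y^*,\Lambda^*)$, where $y^*$ minimises $\sum_i f_i$.
\end{theorem}

\begin{proof}
Fix any equilibrium $(Y^*,\Lambda^*)$. We omit the time $k$, mark time $k+1$ by a superscript $+$, and put
\[
e=Y-Y^*,\qquad z=\Lambda-\Lambda^*,\qquad g=\beta\big(\nabla F(Y)-\nabla F(Y^*)\big),\qquad S=M-M^2.
\]
By~\eqref{eq:alg} and~\eqref{eq:equil}, $e^+=e-Me-Mz-g$ and $z^+=z+Me$. Hence
\begin{equation}\label{eq:shear}
e^++Mz^+=e-(Se+g).
\end{equation}
Define
\[
V=\|e+Mz\|^2+\|z\|^2,
\]
which is the square of a norm of $(e,z)$. Then $V^+=\|e-(Se+g)\|^2+\|z+Me\|^2$. On expanding the squares, the terms $2\langle z,Me\rangle$ and $2\langle e,Mz\rangle$ cancel, leaving
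\begin{equation}\label{eq:identity}
V^+-V=\|Se+g\|^2+\|Me\|^2-2\langle e,Se+g\rangle-\|Mz\|^2.
\end{equation}

Each eigenvalue $m$ of $M$ lies in $[0,\frac12]$, so the corresponding eigenvalue $s=m(1-m)$ of $S$ satisfies $m^2\le s\le\frac14$. Therefore $\|Me\|^2$ and $4\|Se\|^2$ are both at most $\langle e,Se\rangle$. Also, $\|g\|^2\le\beta L\langle e,g\rangle$ by~\eqref{eq:coco}. Using $2\langle a,b\rangle\le3\|a\|^2+\frac13\|b\|^2$, we get
\begin{equation}\label{eq:split}
\|Se+g\|^2+\|Me\|^2\le 4\|Se\|^2+\|Me\|^2+\tfrac43\|g\|^2\le 2\langle e,Se\rangle+\tfrac43\beta L\langle e,g\rangle.
\end{equation}
Substitution in~\eqref{eq:identity} gives
\begin{equation}\label{eq:descent}
V^+\le V-c\,\langle e,g\rangle-\|Mz\|^2,\qquad c=2-\tfrac43\beta L>0.
\end{equation}

Since $\langle e,g\rangle\ge\|g\|^2/(\beta L)$, the sequence $V(k)$ is nonincreasing and the trajectory is bounded. Summing~\eqref{eq:descent} shows that $g\to0$ and $Mz\to0$, and hence $M^2Y=Mz^+-Mz\to0$. A cluster point $(\bar Y,\bar\Lambda)$ therefore satisfies $\nabla F(\bar Y)=\nabla F(Y^*)$, $M\bar\Lambda=M\Lambda^*$ and $\|M\bar Y\|^2=\langle\bar Y,M^2\bar Y\rangle=0$. By~\eqref{eq:equil}, it is an equilibrium. Now take $(Y^*,\Lambda^*)=(\bar Y,\bar\Lambda)$. The resulting $V(k)$ is nonincreasing and tends to zero along a subsequence, so it tends to zero. The limit is optimal by step~\ref{parta}.
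\end{proof}

\begin{remark}
The proofs in~\cite{shi,lei,dong} use, in the present notation, the function $\langle e(k),\mathcal We(k)\rangle+\|z(k+1)\|^2$ with $\mathcal W=I-S$. They first derive an implicit recursion linking $e(k)$, $e(k+1)$ and $z(k+2)$, and combine it with a three-point identity. This pairs $g(k)$ with $e(k+1)$, to which~\eqref{eq:coco} does not apply. The mismatch has to be absorbed by the increment $e(k+1)-e(k)$, through the positivity of a second matrix $\mathcal W-\frac{\beta L}{2}I$. Relation~\eqref{eq:shear} removes these steps, because every term on the right of~\eqref{eq:identity} is taken at time $k$.
\end{remark}

\begin{remark}\label{rem:rate}
Suppose in addition that each $f_i$ is $\mu$-strongly convex, and centre $V$ at the limit of the trajectory. The increments of $\Lambda$ lie in the range of $M$, hence so does $z$. Thus $\|Mz\|\ge\sigma\|z\|$, where $\sigma$ is the least positive eigenvalue of $M$, and $V\le2\|e\|^2+(2+\sigma^{-2})\|Mz\|^2$. Since $\langle e,g\rangle\ge\beta\mu\|e\|^2$, inequality~\eqref{eq:descent} yields
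\[
V^+\le(1-\rho)V,\qquad \rho=\min\Big\{\frac{c\beta\mu}{2},\ \frac{\sigma^2}{1+2\sigma^2}\Big\}>0.
\]
This covers the tracking costs of~\cite{dong}. Linear convergence of EXTRA under weaker hypotheses is proved, at greater length, in~\cite{liyan}.
\end{remark}

\subsubsection{}\label{partc}

It remains to prove \cite[Theorem~2]{dong}. That theorem inherits its conditions on the costs and the step size from \cite[Theorem~1]{dong}, and we list them explicitly.

\begin{theorem}\label{thm:2}
Suppose that Assumptions~\ref{asm:graph}--\ref{asm:rank} hold, that $\beta$ satisfies~\eqref{eq:step}, and that the gains satisfy~\eqref{eq:gains}. Then the controller~\eqref{eq:ctrl} solves the optimal coordination problem for the robots~\eqref{eq:robot}.
\end{theorem}

\begin{proof}
The variables $(\xi_i,\lambda_i)$ obey~\eqref{eq:alg}, so by Theorem~\ref{thm:1} all $\xi_i(k)$ converge to a common minimiser $y^*$. Fix $i$ and put $H=A_i-B_iK_i$. By~\eqref{eq:gains}, $B_i(G_i+K_i\Psi_i)=(I-H)\Psi_i$. Hence $\tilde x=x_i-\Psi_iy^*$ satisfies $\tilde x(k+1)=H\tilde x(k)+w(k)$, where $w(k)=(I-H)\Psi_i(\xi_i(k)-y^*)\to0$. Therefore
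\[
\tilde x(k)=H^k\tilde x(0)+\sum_{j=0}^{k-1}H^jw(k-1-j).
\]
As $H$ is Schur stable, $\sum_j\|H^j\|<\infty$, and dominated convergence gives $\tilde x(k)\to0$. Thus $y_i(k)\to C_i\Psi_iy^*=y^*$.
\end{proof}

\section{Conclusions}\label{sec:con}

Both convergence theorems of~\cite{dong} have been proved, for smooth convex costs whose sum has a minimiser and over the whole original range of step sizes, from the single inequality~\eqref{eq:descent}. The inequality comes from measuring Euclidean distance in the coordinates $(Y+M\Lambda,\Lambda)$. The cancellation in~\eqref{eq:shear} uses the absence of a projection in the primal update, so the argument as written does not cover the constrained algorithm of~\cite{lei}.

\begin{thebibliography}{99}

\bibitem{as}
S.~A. Alghunaim and A.~H. Sayed.
Linear convergence of primal-dual gradient methods and their performance in distributed optimization.
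\emph{Automatica} 117 (2020), 109003. arXiv:1904.01196.

\bibitem{ays}
S.~A. Alghunaim, K.~Yuan and A.~H. Sayed.
A linearly convergent proximal gradient algorithm for decentralized optimization.
In \emph{Advances in Neural Information Processing Systems} 32, 2019. arXiv:1905.07996.

\bibitem{bin}
M.~Bin, I.~Notarnicola and T.~Parisini.
Stability, linear convergence, and robustness of the Wang-Elia algorithm for distributed consensus optimization.
arXiv:2204.10030, 2022.

\bibitem{dong}
Y.~Dong, Z.~Li, X.~Zhao, Z.~Ding and X.~Huang.
Decentralised and cooperative control of multi-robot systems through distributed optimisation.
In \emph{Proc.\ AAMAS}, 2023. arXiv:2302.01728.

\bibitem{lei}
J.~Lei, H.-F. Chen and H.-T. Fang.
Primal-dual algorithm for distributed constrained optimization.
\emph{Systems \& Control Letters} 96 (2016), 110--117. arXiv:1510.08580.

\bibitem{liyan}
Y.~Li and M.~Yan.
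On the linear convergence of two decentralized algorithms.
arXiv:1906.07225, 2019.

\bibitem{nesterov}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{opial}
Z.~Opial.
Weak convergence of the sequence of successive approximations for nonexpansive mappings.
\emph{Bulletin of the American Mathematical Society} 73 (1967), 591--597.

\bibitem{shi}
W.~Shi, Q.~Ling, G.~Wu and W.~Yin.
EXTRA: An exact first-order algorithm for decentralized consensus optimization.
\emph{SIAM Journal on Optimization} 25 (2015), 944--966. arXiv:1404.6264.

\bibitem{tang}
Y.~Tang, H.~Zhu and X.~Lv.
Achieving optimal output consensus for discrete-time linear multi-agent systems with disturbance rejection.
arXiv:2007.09452, 2020.

\bibitem{wang}
J.~Wang and N.~Elia.
Control approach to distributed optimization.
In \emph{Proc.\ 48th Allerton Conference on Communication, Control, and Computing}, 2010, 557--561.

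\end{thebibliography}

\noindent{\small Theorem and equation numbers in citations refer to the arXiv versions where these are listed.}

\end{document}
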